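\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tth}{\tilde{\theta}}

\title{\textbf{Valid confidence sets for individual domain means\\ subject to shape constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Shape constraints allow a small survey domain to borrow strength from its neighbors. However, the usual interval around the constrained estimate treats the selected constraints as fixed, and its coverage can be arbitrarily close to zero. Confidence sets that account for the selection are proposed. They compare the distance from the constrained estimate to the hypothesis with a critical value read off from two projections, and need no tuning, simulation or sample splitting. For normal estimators, validity is proved in finite samples for every pair of nested polyhedra and every covariance matrix. For partial orders and independent domains, the ordinary chi-square quantile is valid, with one degree of freedom for each pool that conflicts with the hypothesis. Design-based asymptotic coverage follows, however close the population means are to ties. For an order of width $\nu$, the expected size of the set is within a factor of order $\sqrt{\nu}$ of the smallest attainable at the true mean. This factor cannot be improved in general by more than a multiple of $(\log\nu)^{3/2}$.
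\end{abstract}

\section{Introduction}

Surveys publish estimates for many cross-classified domains, and the samples in most of them are small. When the domain means are known to follow an order or another shape, projecting the direct estimates onto that shape pools neighboring domains without a model. Wu et al.\ (2016) developed this idea for a simple order, and Oliva et al.\ (2018) extended it to all constraints $A\mu\ge0$ with an irreducible matrix $A$. An agency that publishes such estimates also needs a confidence statement for each of them.

Oliva et al.\ proposed a Wald interval whose variance is computed as if the active constraints had been chosen in advance. They left the randomness of these constraints as an open issue, and Xu et al.\ (2021) later averaged the variance over the possible active sets; see also Liao and Meyer (2025). The issue goes beyond a biased variance estimate. We show that three domains are enough to make the coverage of the Wald interval arbitrarily small. An accurate variance cannot repair it in general, since under a tree order the bias at the root grows without bound with the number of domains (Lee, 1988).

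This paper gives valid confidence sets for any linear constraints. For illustration, consider independent normal direct estimates with variances $1/w_j$, and let $\tth$ be their weighted isotonic regression on an arbitrary partial order. To decide whether $t$ is a plausible value for the mean of domain $d$, compute
\begin{equation}\label{eq:order}
R_t^2=\sum_{j\succeq d}w_j(t-\tth_j)_+^2+\sum_{j\preceq d}w_j(\tth_j-t)_+^2,
\end{equation}
and count the pools of $\tth$ that contribute a nonzero term. We prove that $R_t^2$ may be referred to the chi-square distribution with this count as its degrees of freedom, although the pools and the count both come from the same data. For general constraints and correlated estimates, a slightly larger critical value is shown to be valid.

The closest results are the tests with data-dependent degrees of freedom of Al Mohamad et al.\ (2020) and Cox and Shi (2023). When a polyhedral hypothesis is tested against all alternatives, the degrees of freedom are the rank of the active constraints. Applied to a domain mean, such a test also tests the shape itself, so it pays for active constraints throughout the table. The likelihood ratio that maintains the shape avoids this cost, but it need not be dominated by $\chi^2_1$ (Batlle et al., 2023). Here the shape is maintained, and only the part of the fit that conflicts with the hypothesis is counted.

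For a simple order, Schoenfeld (1986) used a one-sided statistic of the form \eqref{eq:order} with a fixed least favorable critical value, and Cai et al.\ (2013) constructed intervals whose length is optimal up to a constant at each monotone function. We use their type of benchmark. Hwang and Peddada (1994) obtained fixed-width intervals under partial orders, and Deng et al.\ (2021) obtained pointwise asymptotic intervals from a block estimator. For the whole mean vector, Meyer and Woodroofe (2000) bounded the risk by the expected dimension of the selected face, and Bellec (2021) built confidence balls from that dimension in univariate problems. Our proofs use the Gaussian change of variables formula (Ramer, 1974), Stein's integration by parts and the Piola identity. The lower bound uses the moment matching of Lepski et al.\ (1999), as applied to an orthant by Blanchard et al.\ (2018).

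Section 2 defines the confidence sets. Section 3 states the assumptions and the coverage theorems, and Section 4 studies the size of the sets. Section 5 discusses limitations. All lemmas and proofs are in the Appendix.

\section{Confidence sets for domain means}

\subsection{Notation and preliminaries}

A population of size $N$ is divided into $D$ domains, with vector of means $\overline y_U$. A sample $s$ of size $n$ gives the vector $\tilde y_s$ of H\'ajek estimators and an estimate $\widehat\Sigma_s$ of its design covariance. We first describe the procedures in the model
\begin{equation}\label{eq:model}
Y=\mu+Z,\qquad Z\sim\mathcal N(0,\Sigma),\qquad \mu\in\Omega=\{\theta\in\mathbb R^D:A\theta\ge0\},
\end{equation}
with $\Sigma$ known and positive definite. In a survey, $Y$, $\mu$ and $\Sigma$ are replaced by $\tilde y_s$, $\overline y_U$ and $\widehat\Sigma_s$.

Fix a positive definite weight matrix $W$. Norms, orthogonality and projections $\Pi(\cdot\,|\,\cdot)$ refer to the inner product $\langle u,v\rangle=u^\top Wv$. The constrained estimator is $\tth=\Pi(Y|\Omega)$. It does not change when $W$ is multiplied by a constant, and we scale $W$ so that
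\begin{equation}\label{eq:scale}
W^{-1}-\Sigma\ \text{ is positive semidefinite.}
\end{equation}
The natural choice is $W=\Sigma^{-1}$. The weights of Oliva et al., a diagonal matrix $W_0$ of domain shares, satisfy \eqref{eq:scale} after division by the largest eigenvalue of $\Sigma W_0$.

The \textsl{face space} of a polyhedron at one of its points is the linear space of directions that keep every constraint active at that point as an equality. Let $P$ be the projection onto the face space of $\Omega$ at $\tth$. In model \eqref{eq:model}, the linearization estimate of the covariance of $\tth$ is $P\Sigma P^\top$.

\subsection{Coverage of the Wald interval}\label{sec:wald}

Take three independent, simply ordered domains with means $(-\delta,0,\delta)$, variances $(\varepsilon^2,1,\varepsilon^2)$ and $W=\Sigma^{-1}$. This is the normal limit of simple random sampling when a small domain lies between two large ones. Let $\varepsilon\to0$. If $|Y_2|>\delta$, the middle domain is pooled with a neighbor, so its estimate tends to $\pm\delta$ and its estimated standard error tends to zero. For $0<\delta<1.96$, the coverage of the 95\% Wald interval therefore tends to $\Pr(|Y_2|<\delta)$. This is about $0.20$ for $\delta=0.25$, and it tends to zero with $\delta$.

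Population means that differ by this order of magnitude are allowed in Theorem 3 of Oliva et al.\ (2018). The studentized statistic in the example is symmetric and far from standard normal, so that theorem does not hold as stated when the limiting means have ties. Its proof treats the selected face as if it were independent of the estimation error. The case $A\mu>0$ is not affected.

\subsection{Proposed confidence set}

Let $\Theta\subseteq\Omega$ be a nonempty convex polyhedron that represents a hypothesis. Project a second time, and define
\begin{equation}\label{eq:x}
\theta^0=\Pi(\tth|\Theta),\qquad x=\tth-\theta^0,\qquad R=\|x\|,\qquad u=x/R .
\end{equation}
Let $Q$ be the projection onto the orthogonal complement of the face space of $\Theta$ at $\theta^0$, and put $M=QP$. Let $\kappa$ be the sum of the moduli of the eigenvalues of
\[
\Sigma W(I-uu^\top W)M,
\]
with $\kappa=0$ if $R=0$. When $W=\Sigma^{-1}$, this matrix is a product of two orthogonal projections, because $Qu=u$. Its eigenvalues then lie in $[0,1]$, and
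\begin{equation}\label{eq:kappa}
\kappa=\tr M-\|Pu\|^2\le\tr M\le\tr P .
\end{equation}
Thus $\kappa$ measures how freely the direction $u$ responds to the data. It is zero when that direction is locally constant.

For the mean of domain $d$, take $\Theta_t=\{\theta\in\Omega:\theta_d=t\}$ and add the subscript $t$ to these quantities. The proposed set is
\[
\mathcal C=\bigl\{t:\ \Theta_t\ne\emptyset,\ R_t\le a_\alpha+\sqrt{\kappa_t}\bigr\},\qquad a_\alpha=\sqrt{2\log(1/\alpha)} .
\]
Other choices of $\Theta$ give confidence sets for contrasts or for several domains jointly. They also give tests of one shape within another, such as double monotonicity within monotonicity in one factor.

\subsection{Partial orderings}

Suppose that $\Omega$ consists of the vectors that are isotonic for a partial order $\preceq$, so that $A$ has one row for each covering pair, and that $W=\operatorname{diag}(w_1,\dots,w_D)$. Join the two members of a covering pair when their fitted values are equal. The connected components are the \textsl{pools}, and $P$ takes weighted averages over them.

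Lemma \ref{lem:order} shows that $R_t$ is then given by \eqref{eq:order}. Put $K_t=\operatorname{rank}M_t$. Unless a fitted value equals $t$, this is the number of pools that contribute to \eqref{eq:order}. With $q_\alpha(k)$ the upper $\alpha$ quantile of $\chi^2_k$, define
\[
\mathcal C^*=\{t:R_t^2\le q_\alpha(K_t)\}.
\]
This set contains $\tth_d$ and is a finite union of intervals. It requires one isotonic regression, followed by one quadratic inequality between each two consecutive fitted values. Its convex hull can be reported when an interval is wanted.

As long as only the pool of $d$ contributes, $\mathcal C^*$ is the Wald interval with one change. The upper limit uses the weight of the part of the pool at or above $d$, and the lower limit uses the part at or below $d$. For example, take a simple order with unit variances, $Y=(0,2,1,0,5)$ and $d=3$, so that $\tth=(0,1,1,1,5)$. The 95\% limits solve $2(t-1)^2=3.84$ and $2(1-t)^2+t^2=5.99$. They give $[-0.67,2.39]$, while the direct interval is $[-0.96,2.96]$. In the example of Section \ref{sec:wald} with $\delta=0.25$, the set $\mathcal C^*$ tends to $[-0.25,0.25]$.

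\section{Properties of the confidence sets}

\subsection{Assumptions}

The finite-sample results need only the normal model. For the design-based result, consider a sequence of populations, designs and positive definite weight matrices $W_s$ such that:
\begin{itemize}
\item[A1.] $D$ and $A$ are fixed, and $A\mathbf 1=0$.
\item[A2.] $\sqrt n(\tilde y_s-\overline y_U)\to\mathcal N(0,\Sigma)$ in distribution and $n\widehat\Sigma_s\to\Sigma$ in probability, where $\Sigma$ is positive definite.
\item[A3.] $W_s/n\to W$ in probability, where $W$ is positive definite and satisfies \eqref{eq:scale}.
\item[A4.] Every coordinate of $\sqrt nA\overline y_U$ has a nonnegative lower limit.
\end{itemize}

Assumption A1 says that adding a constant to all means preserves the shape, as it does for order and convexity constraints. Assumption A2 is the usual large-sample behavior of the direct estimators. Assumption A3 holds for $W_s=\widehat\Sigma_s^{-1}$, and for the rescaled domain shares when these have positive limits. Assumption A4 holds if the population means satisfy the constraints. It also holds if they are within $O(N^{-1/2})$ of $\Omega$ and $n/N\to0$. No separation between the domain means is assumed.

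\subsection{Main results}

The first theorem covers every constraint matrix, irreducible or not, and requires no compatibility between the faces of the two polyhedra.

\begin{theorem}\label{th:general}
Let $\Theta\subseteq\Omega$ be any convex polyhedra in $\mathbb R^D$. Suppose that $Y\sim\mathcal N(\mu,\Sigma)$ with $\mu\in\Theta$, and that \eqref{eq:scale} holds. Then, for every $a>0$,
\[
\Pr\bigl(R>a+\sqrt\kappa\bigr)\le e^{-a^2/2}.
\]
In particular, $\Pr(\mu_d\in\mathcal C)\ge1-\alpha$ for every $\mu\in\Omega$.
\end{theorem}

If $\Omega=\mathbb R^D$, $W=\Sigma^{-1}$ and $\Theta$ is a subspace of codimension $k$, then $R^2\sim\chi^2_k$ and $\kappa=k-1$. Hence neither the coefficient of $\sqrt\kappa$ nor the constant in the exponent can be improved. The bound does give $a_{0.05}=2.45$ in place of $1.96$. The next theorem removes this loss for partial orders.

\begin{theorem}\label{th:order}
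Let $\Omega$ be given by any partial order, and let $\Sigma=W^{-1}$ be diagonal. For every $\mu\in\Omega$, every domain $d$ and every $\alpha\in(0,1)$,
\[
\Pr\bigl(R_{\mu_d}^2>q_\alpha(K_{\mu_d})\bigr)\le\alpha .
\]
That is, $\Pr(\mu_d\in\mathcal C^*)\ge1-\alpha$.
\end{theorem}

Equality holds when $d$ is comparable with no other domain. Theorem \ref{th:order} cannot be proved by conditioning on the pools. In the example of Section \ref{sec:wald} with $\delta>1.96$, the conditional coverage given that pooling occurs tends to zero. The proof balances the errors across the different poolings.

\begin{theorem}\label{th:design}
Under A1--A4, the set $\mathcal C$ computed from $\tilde y_s$, $\widehat\Sigma_s$ and $W_s$ satisfies
\[
\liminf_{N\to\infty}\Pr(\overline y_{U_d}\in\mathcal C)\ge1-\alpha .
\]
The same holds for $\mathcal C^*$ if the constraints form a partial order, $W_s$ is diagonal and $W=\Sigma^{-1}$.
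\end{theorem}

The last condition requires asymptotically uncorrelated H\'ajek estimators. This is the case under simple random sampling, Poisson sampling, and stratified sampling with strata nested in the domains.

\section{Performance of the confidence sets}

Return to model \eqref{eq:model} with $W=\Sigma^{-1}$. Let $\rho(t)$ be the distance from $\mu$ to $\Theta_t$, write $|\cdot|$ for Lebesgue measure, and define
\[
\omega(\mu)=|\{t:\rho(t)\le1\}| .
\]
Consider any set $C$ with coverage at least $1-\alpha$ throughout $\Omega$. By the Neyman--Pearson lemma, $\Pr_\mu(t\in C)\ge\Phi\{\Phi^{-1}(1-\alpha)-\rho(t)\}$. Integrating over $t$, as in Pratt (1961), gives
\[
\E_\mu|C|\ge\Phi\{\Phi^{-1}(1-\alpha)-1\}\,\omega(\mu).
\]
This bound applies even to a procedure designed for the particular vector $\mu$. For the middle of $D$ simply ordered domains with unit variances, $\omega(\mu)$ has order $D^{-1/3}$ if $\mu_j=j/D$, and order $D^{-1/2}$ if $\mu$ is constant.

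The \textsl{width} of a partial order is the largest number of mutually incomparable domains. It is one for a simple order, and $\min(D_1,D_2)$ for a double monotone table with $D_1$ rows and $D_2$ columns.

\begin{theorem}\label{th:length}
Let $W=\Sigma^{-1}$ and $\mu\in\Omega$.
\begin{enumerate}[(i)]
\item For any constraints, the convex hull of $\mathcal C$ has expected length at most
\[
\bigl\{1+a_\alpha+2(\E\tr P)^{1/2}\bigr\}\,\omega(\mu).
\]
\item If $\Sigma$ is diagonal and $\Omega$ is given by a partial order of width $\nu$, then
\[
\E|\mathcal C|\le c\,(a_\alpha+\sqrt\nu)\,\omega(\mu),
\]
where $c$ is an absolute constant. The same bound holds for $\mathcal C^*$ if every domain is comparable with $d$.
\end{enumerate}
\end{theorem}

The last condition can always be arranged by deleting the domains that are incomparable with $d$ before fitting. By Lemma \ref{lem:order}(ii), this does not change $\omega(\mu)$. For bounded width, both sets are therefore optimal up to a constant at every mean vector, whatever the number of domains and their variances. The growth with the width is almost entirely unavoidable.

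\begin{theorem}\label{th:lower}
Let $\alpha\le1/2$ and $\nu\ge2$. Consider $2\nu+1$ independent domains with unit variances, with $\nu$ mutually incomparable domains below $d$ and $\nu$ more above it. For every set $C$ with coverage at least $1-\alpha$ throughout $\Omega$, there is a $\mu\in\Omega$ such that
\[
\E_\mu|C|\ge c'\,\frac{\sqrt\nu}{(\log\nu)^{3/2}}\,\omega(\mu),
\]
where $c'>0$ is an absolute constant.
\end{theorem}

\section{Conclusions}

The face selected by the constrained estimator does not give a reliable standard error. Together with the face selected by a second projection, it does give a valid critical value. This provides design-based inference for all linear shape constraints that are preserved by adding a constant. Under partial orders with uncorrelated domains, only a table of chi-square quantiles is needed.

Some questions remain. We do not know whether the chi-square calibration of Theorem \ref{th:order} extends to all nested polyhedra. Theorem \ref{th:length}(ii) bounds the measure of the sets and not the length of their convex hulls, its constant is not optimized, and a logarithmic gap separates it from Theorem \ref{th:lower}. Finally, Theorem \ref{th:design} keeps $D$ fixed, and it does not cover populations that violate the constraints by amounts comparable with the standard errors.

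\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Al Mohamad, D., van Zwet, E. W., Cator, E. and Goeman, J. J. (2020). Adaptive critical value for constrained likelihood ratio testing. \emph{Biometrika}, 107:677--688.
\item Batlle, P., Patil, P., Stanley, M., Owhadi, H. and Kuusela, M. (2023). Optimization-based frequentist confidence intervals for functionals in constrained inverse problems: resolving the Burrus conjecture. arXiv:2310.02461.
\item Bellec, P. C. (2021). Adaptive confidence sets in shape restricted regression. \emph{Bernoulli}, 27:66--92.
\item Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. \emph{Electronic Journal of Statistics}, 12:3713--3735.
\item Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics}, 41:722--750.
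\item Cox, G. and Shi, X. (2023). Simple adaptive size-exact testing for full-vector and subvector inference in moment inequality models. \emph{Review of Economic Studies}, 90:201--228.
\item Deng, H., Han, Q. and Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. \emph{Annals of Statistics}, 49:2021--2052.
\item Evans, L. C. (2010). \emph{Partial Differential Equations}, 2nd edition. American Mathematical Society.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265.
\item Hwang, J. T. G. and Peddada, S. D. (1994). Confidence interval estimation subject to order restrictions. \emph{Annals of Statistics}, 22:67--93.
\item Lee, C.-I. C. (1988). Quadratic loss of order restricted estimators for treatment means with a control. \emph{Annals of Statistics}, 16:751--758.
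\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.
\item Liao, X. and Meyer, M. C. (2025). csurvey: implementing order constraints in survey data analysis. \emph{The R Journal}, RJ-2025-032.
\item Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Annals of Statistics}, 28:1083--1104.
\item Oliva, C., Meyer, M. C. and Opsomer, J. D. (2018). Estimation and inference of domain means subject to shape constraints. arXiv:1804.09285.
\item Pratt, J. W. (1961). Length of confidence intervals. \emph{Journal of the American Statistical Association}, 56:549--567.
\item Ramer, R. (1974). On nonlinear transformations of Gaussian measures. \emph{Journal of Functional Analysis}, 15:166--187.
\item Schoenfeld, D. A. (1986). Confidence bounds for normal means under order restrictions, with application to dose-response curves, toxicology experiments, and low-dose extrapolation. \emph{Journal of the American Statistical Association}, 81:186--195.
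\item Wu, J., Meyer, M. C. and Opsomer, J. D. (2016). Survey estimation of domain means that respect natural orderings. \emph{Canadian Journal of Statistics}, 44:431--444.
\item Xu, X., Meyer, M. C. and Opsomer, J. D. (2021). Improved variance estimation for inequality-constrained domain mean estimators using survey data. \emph{Journal of Statistical Planning and Inference}, 215:47--71.
\end{list}

\appendix
\section{Appendix}

Four lemmas come first, followed by the proofs of the theorems. For a set $S$ of domains, write $1_S$ for its indicator vector and $w(S)=\sum_{j\in S}w_j$.

\begin{lemma}\label{lem:change}
Let $G$ be standard normal on a Euclidean space, and let $f$ be a $1$-Lipschitz map of that space to itself, with derivative $f'$. Then
\[
\E\Bigl[\,|\det\{I-f'(G)\}|\,\exp\bigl\{\langle G,f(G)\rangle-\tfrac12\|f(G)\|^2\bigr\}\Bigr]\le1 .
\]
\end{lemma}
\begin{proof}
For $0<\sigma<1$, the map $z\mapsto z-\sigma f(z)$ is a bi-Lipschitz bijection. The change of variables formula gives equality with $\sigma f$ in place of $f$. Let $\sigma\uparrow1$ and apply Fatou's lemma.
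\end{proof}

\begin{lemma}\label{lem:x}
The map $Y\mapsto x$ in \eqref{eq:x} is $1$-Lipschitz, its derivative is $M$ almost everywhere, and $Qx=x$. If $\mu\in\Theta$, then $\langle Y-\mu,x\rangle\ge R^2$.
\end{lemma}
\begin{proof}
For a closed convex set, both $\Pi$ and $I-\Pi$ are $1$-Lipschitz. The projection onto a polyhedron is also the projection onto the affine space defined by the constraints active there. Hence $Qx=x$. Moreover, on each of the finitely many sets where both collections of active constraints are constant, $x$ agrees with an affine map whose linear part is $QP$. The two maps have the same derivative at almost every point of such a set. Finally,
\[
\langle Y-\mu,x\rangle-R^2=\langle Y-\tth,\tth-\theta^0\rangle+\langle\tth-\theta^0,\theta^0-\mu\rangle .
\]
The first term is nonnegative because $\theta^0\in\Omega$, and the second because $\mu\in\Theta$.
\end{proof}

\begin{lemma}\label{lem:order}
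Let $\Omega$ be given by a partial order, and let $W$ be diagonal.
\begin{enumerate}[(i)]
\item For a pool $B$, the sum $\sum_{j\in B\cap E}w_j(Y_j-\tth_j)$ is nonpositive if $E$ is an upper set, and nonnegative if $E$ is a lower set.
\item The projection of an isotonic vector onto $\Theta_t$ raises to $t$ its smaller entries at $j\succeq d$, lowers to $t$ its larger entries at $j\preceq d$, and changes nothing else. In particular, \eqref{eq:order} holds.
\item Suppose that no fitted value equals $t$. Then $K=K_t\ge1$ is the number of pools that contribute to \eqref{eq:order}, and the range of $M=M_t$ has an orthonormal basis $v_1,\dots,v_K$ such that
\[
Mv_i=\lambda_iv_i,\qquad0<\lambda_i\le1,\qquad x=\sum_{i=1}^Kc_iv_i,\qquad c_i>0 .
\]
If also $\mu\in\Theta_t$, then $h_i=\langle Y-\mu-x,v_i\rangle\ge0$ for every $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For small $\varepsilon>0$, the vector $\tth+\varepsilon1_{B\cap E}$ is isotonic if $E$ is an upper set, and $\tth-\varepsilon1_{B\cap E}$ is isotonic if $E$ is a lower set. The claim follows from the optimality of $\tth$.

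(ii) The stated vector is the projection onto the box $\{\theta_j\ge t\text{ for }j\succeq d,\ \theta_j\le t\text{ for }j\preceq d\}$, which contains $\Theta_t$. It is isotonic, so it belongs to $\Theta_t$.

(iii) By symmetry, suppose that $t>\tth_d$. Let $S=\{j\succeq d:\tth_j<t\}$. Then $\theta^0_j=t$ exactly for $j\in S$, and each such $j$ is joined to $d$ by covering pairs within $S$. Any other covering pair that is tied in $\theta^0$ lies outside $S$ and within a pool. Therefore, if $v$ is constant on pools, its restriction to the complement of $S$ belongs to the face space of $\Theta_t$ at $\theta^0$, and its restriction to $S$ is orthogonal to that space. It follows that $M$ averages over pools and then sets the entries outside $S$ to zero.

Let $B_1,\dots,B_K$ be the pools that meet $S$, and let $S_i=B_i\cap S=B_i\cap\{j\succeq d\}$. Take
\[
v_i=-1_{S_i}/\sqrt{w(S_i)},\qquad\lambda_i=w(S_i)/w(B_i).
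\]
The vector $x$ is constant and negative on each $S_i$, so $c_i>0$. On $S_i$, the entries of $Y-\mu-x$ are $(Y_j-\tth_j)+(t-\mu_j)$. Their weighted sum is nonpositive, by (i) and because $\mu_j\ge\mu_d=t$. Hence $h_i\ge0$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $Z_j\sim\mathcal N(0,1/w_j)$ be independent and indexed by a partially ordered set of width at most $\nu$. For $\beta>0$ and either sign,
\[
\E\max_L\Bigl\{\pm\sum_{j\in L}w_jZ_j-\beta w(L)\Bigr\}\le\frac{\nu}{2\beta},
\]
where $L$ ranges over all lower sets, or over all upper sets, including the empty set.
\end{lemma}
\begin{proof}
By Dilworth's theorem, the index set can be partitioned into at most $\nu$ chains. A lower set meets each chain in an initial segment. The partial sums along a chain can be embedded in a Brownian motion $B$, with cumulative weight as time, and $\E\sup_v\{B(v)-\beta v\}=1/(2\beta)$. Sum over the chains. For upper sets, reverse the order.
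\end{proof}

\begin{proof}[Proof of Theorem \ref{th:general}]
Use coordinates in which $W=I$. Then $Y-\mu=\Sigma^{1/2}G$, where $G$ is standard normal and $\Sigma$ has operator norm at most one. Let $\bar x$ be the projection of $x$ onto the ball of radius $a$ about the origin, and put $f(G)=\Sigma^{1/2}\bar x$. This map is $1$-Lipschitz.

On $\{R>a\}$ we have $\bar x=au$, and Lemma \ref{lem:x} gives, almost everywhere,
\[
\langle G,f\rangle=a\langle Y-\mu,u\rangle\ge aR,\qquad\|f\|\le a,\qquad f'=\frac aR\,\Sigma^{1/2}(I-uu^\top)M\Sigma^{1/2}.
\]
The eigenvalues $\zeta_i$ of $\Sigma^{1/2}(I-uu^\top)M\Sigma^{1/2}$ satisfy $|\zeta_i|\le1$ and $\sum_i|\zeta_i|=\kappa$. By Bernoulli's inequality,
\[
|\det(I-f')|\ge\prod_i\Bigl(1-\frac aR|\zeta_i|\Bigr)\ge\Bigl(1-\frac aR\Bigr)^{\kappa}\ge\exp\Bigl(-\frac{a\kappa}{R-a}\Bigr).
\]
On $\{R>a\}$, the nonnegative variable in Lemma \ref{lem:change} is therefore at least
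\[
\exp\Bigl\{\frac{a^2}2+a(R-a)-\frac{a\kappa}{R-a}\Bigr\}.
\]
This exceeds $e^{a^2/2}$ when $R-a>\sqrt\kappa$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:order}]
Take $t=\mu_d$ and use orthonormal coordinates, so that $z=Y-\mu$ is standard normal. Each fitted value is one of finitely many weighted averages of the $Y_j$, so almost surely none equals $t$. We use the notation of Lemma \ref{lem:order}(iii). The plan is to construct a variable with mean zero that is at most $\alpha$, and that equals $\alpha-1$ whenever $R^2>q_\alpha(K)$.

\smallskip\noindent\emph{Step 1: integration by parts.} For a real variable $\tau$, put
\[
\ell_i(\tau)=1-\lambda_i+\lambda_i\tau,\qquad p(\tau)=\prod_{i=1}^K\ell_i(\tau)=\sum_kp_k\tau^k,\qquad\prod_{j\ne i}\ell_j(\tau)=\sum_kp^{(i)}_k\tau^k .
\]
All coefficients are nonnegative, $p(1)=1$, and $kp_k=\sum_i\lambda_ip^{(i)}_{k-1}$.

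The Lipschitz map $z\mapsto z+(\tau-1)x$ has derivative $B_\tau=I+(\tau-1)M$. Its determinant is $p(\tau)$, and its adjugate satisfies
\[
\adj(B_\tau)x=\sum_{k=1}^D\tau^{k-1}X_k,\qquad X_k=\sum_ip^{(i)}_{k-1}c_iv_i .
\]
The Piola identity states that each column of the adjugate of the derivative of a smooth map has zero divergence (Evans, 2010, Section 8.1.4). By mollification, it holds for Lipschitz maps in the sense of distributions. Hence, in that sense,
\[
\operatorname{div}\{\adj(B_\tau)x\}=\tr\{\adj(B_\tau)M\}=p'(\tau).
\]
Comparing coefficients gives $\operatorname{div}X_k=kp_k$. Also $\|X_k\|\le R\le\|z\|$. Therefore, for every bounded, locally Lipschitz function $\psi$ whose gradient grows at most linearly,
\begin{equation}\label{eq:stein}
\E[\mathcal D_k\psi]=0,\qquad\text{where}\quad\mathcal D_k\psi=kp_k\psi+\langle\nabla\psi-\psi z,X_k\rangle .
\end{equation}

\smallskip\noindent\emph{Step 2: choice of functions.} Put $h=\langle z-x,x\rangle=\sum_ic_ih_i\ge0$, and define
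\[
g(\tau)=\exp\{(1-\tau^2)R^2/2+(1-\tau)h\},\qquad F_k=\int_0^1\tau^{k-1}g\,d\tau,\qquad G_k=\int_1^\infty\tau^{k-1}g\,d\tau .
\]
Let $\psi_k=\min\{\alpha F_k,(1-\alpha)G_k\}$. As a function of $(R^2,h)\in[0,\infty)^2$, it equals $\alpha F_k$ near the origin, where $G_k\to\infty$. It equals $(1-\alpha)G_k$ far from the origin, where $G_k$ and its partial derivatives are bounded. So it is bounded and Lipschitz in $(R^2,h)$. By \eqref{eq:stein}, the variable $T=\sum_{k=1}^D\mathcal D_k\psi_k$ has mean zero.

Let $\gamma(\tau)$ equal $-\alpha$ on $(0,1)$ and $1-\alpha$ on $(1,\infty)$, and put
\[
\Delta_k=(1-\alpha)G_k-\alpha F_k=\int_0^\infty\tau^{k-1}g\gamma\,d\tau .
\]
Since $(\tau-1)\gamma(\tau)\ge0$, the sequence $\Delta_k$ is increasing. Let $l$ be the number of indices $k\in\{1,\dots,D\}$ with $\Delta_k<0$. Then $\psi_k=\alpha F_k+\Delta_k$ for $k\le l$, and $\psi_k=\alpha F_k$ for $l<k\le D$. The same identities hold almost everywhere for the gradients.

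\smallskip\noindent\emph{Step 3: a pointwise bound.} In the direction $v_i$, the derivative of $R^2/2$ is $\lambda_ic_i$, and that of $h$ is $(1-\lambda_i)c_i+\lambda_ih_i$. Also $\langle z,v_i\rangle=c_i+h_i$. Hence
\[
\langle\nabla g-gz,v_i\rangle=-g\,(\tau c_i+h_i)\,\ell_i(\tau).
\]
Write $b_i(\tau)=c_i(\tau c_i+h_i)$, and let a prime denote differentiation in $\tau$. Then $g'=-g\sum_ib_i$, and
\[
T_k(\tau):=\mathcal D_k(\tau^{k-1}g)=\tau^{k-1}g\,\Bigl\{kp_k-\sum_ip^{(i)}_{k-1}b_i\ell_i\Bigr\}.
\]
Thus $T_k=0$ for $k>K$, and $\sum_kT_k=(pg)'$. By Step 2 and $g(1)=1$,
\begin{equation}\label{eq:T}
T=\alpha\{1-p_0g(0)\}+\int_0^\infty\gamma\sum_{k=1}^lT_k\,d\tau .
\end{equation}
For any polynomial $f$, we have
\begin{equation}\label{eq:boundary}
\int_0^\infty\gamma\,(fg)'\,d\tau=-f(1)+\alpha f(0)g(0).
\end{equation}

If $l=0$, then \eqref{eq:T} gives $T\le\alpha$. If $l\ge K$, then \eqref{eq:T} and \eqref{eq:boundary} with $f=p$ give $T=\alpha-1$.

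Suppose that $1\le l<K$, and put $f(\tau)=\sum_{k<l}p_k\tau^k$. Comparing coefficients shows that
\[
\ell_i(\tau)\sum_{k=1}^lp^{(i)}_{k-1}\tau^{k-1}=f(\tau)+\lambda_ip^{(i)}_{l-1}\tau^l ,
\]
and therefore
\[
\sum_{k=1}^lT_k=(fg)'+lp_l\tau^{l-1}g-\tau^lg\sum_i\lambda_ip^{(i)}_{l-1}b_i .
\]
Substituting in \eqref{eq:T} and using \eqref{eq:boundary},
\[
T=\alpha-f(1)+lp_l\Delta_l-\sum_i\lambda_ip^{(i)}_{l-1}c_i\,(c_i\Delta_{l+2}+h_i\Delta_{l+1}).
\]
This is at most $\alpha$, because $\Delta_l<0\le\Delta_{l+1}\le\Delta_{l+2}$ and every $h_i$ is nonnegative.

In all cases, $T\le\alpha-1_{\{\Delta_K<0\}}$. Since $\E T=0$, we obtain $\Pr(\Delta_K<0)\le\alpha$.

\smallskip\noindent\emph{Step 4: comparison with the chi-square distribution.} As $h\ge0$, we have $e^{(1-\tau)h}\gamma(\tau)\le\gamma(\tau)$ on both sides of $\tau=1$. Thus
\[
\Delta_K\le e^{R^2/2}\int_0^\infty\tau^{K-1}e^{-\tau^2R^2/2}\gamma(\tau)\,d\tau .
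\]
The right side is a positive multiple of $\bar F_K(R^2)-\alpha$, where $\bar F_K$ is the survival function of $\chi^2_K$. So $R^2>q_\alpha(K)$ implies $\Delta_K<0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:design}]
It suffices to consider a subsequence along which each coordinate of $b_N=\sqrt nA\overline y_U$ converges in $[0,\infty]$. Call the limit $b$. Take $t=\overline y_{U_d}$ and use the coordinates $v=\sqrt n(\theta-\overline y_U)$, with weights $W_s/n$ and estimated covariance $n\widehat\Sigma_s$. This does not change $R$, $M$ or $\kappa$. The two polyhedra become
\[
\Omega_N=\{v:Av\ge-b_N\},\qquad\Theta_N=\{v\in\Omega_N:v_d=0\},
\]
and they are nonempty by A1. Define $\Omega_\infty$ and $\Theta_\infty$ with $b$ in place of $b_N$. Both contain the origin.

Hoffman (1952) showed that the distance to a nonempty polyhedron is at most a constant times the largest constraint violation, where the constant depends only on the coefficient matrix. Hence each point of $\Omega_\infty$ is a limit of points of $\Omega_N$. Conversely, all limit points of such sequences lie in $\Omega_\infty$. The same statements hold for $\Theta_N$. By Skorokhod's representation, assume that the data and the estimated matrices converge almost surely, with data $Z_N\to Z\sim\mathcal N(0,\Sigma)$. Then both projections converge, and $x_N\to x$, where unindexed quantities refer to the limit problem.

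We claim that $M_N\to M$ almost surely. Consider two sets $J,J_0$ of constraints with finite $b_j$. When the corresponding systems of equalities are consistent, with $v_d=0$ added to the second, let $\phi_{J,J_0}$ be the affine map obtained from \eqref{eq:x} by projecting onto these two affine spaces. There are finitely many such maps. Almost surely, any two of them that agree at $Z$ are identical.

Fix such an outcome, and take any further subsequence along which the active sets are a constant pair $J,J_0$. These sets involve only finite $b_j$, because the projections are bounded. The affine maps that give $x_N$ converge to $\phi_{J,J_0}$, so $\phi_{J,J_0}(Z)=x$. The map selected in the limit problem has the same value at $Z$. Hence the two maps coincide, and their linear part is $M$. This proves the claim.

It follows that $R_N\to R$, and that $\kappa_N\to\kappa$ on $\{R>0\}$. The upper limit of the noncoverage probability is therefore at most $\Pr(R\ge a_\alpha+\sqrt\kappa)$. This is at most $\alpha$, by Theorem \ref{th:general} with $a\uparrow a_\alpha$.

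For a partial order, the covering pairs with finite $b_j$ generate a suborder. On each of its connected components, fix a domain $i$ and let $\mu_j=\lim\sqrt n(\overline y_{U_j}-\overline y_{U_i})$. Translation by $\mu$ turns the limit problem into an instance of Theorem \ref{th:order}. Rank is lower semicontinuous, so the upper limit of the noncoverage probability is at most $\Pr\{R^2\ge q_\alpha(K)\}$. Apply Theorem \ref{th:order} at levels decreasing to $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:length}]
(i) By \eqref{eq:kappa}, every $t\in\mathcal C$ satisfies
\[
\rho(t)\le R_t+\|\tth-\mu\|\le\Lambda:=a_\alpha+(\tr P)^{1/2}+\|\tth-\mu\| .
\]
The function $\rho$ is convex and vanishes at $\mu_d$. So $\{\rho\le\Lambda\}$ is an interval of length at most $(1+\Lambda)\omega(\mu)$. Lemma \ref{lem:x} with $\Theta=\{\mu\}$ and Stein's identity give $\E\|\tth-\mu\|^2\le\E\tr P$, as in Meyer and Woodroofe (2000). Now apply Jensen's inequality.

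(ii) Put $a=a_\alpha+1$ and $\mathcal B=\{t:R_t\le a+(\tr M_t)^{1/2}\}$. Then $\mathcal C\subseteq\mathcal B$. If all domains are comparable with $d$, each contributing pool other than that of $d$ has $\lambda_i=1$, so $K_t\le\tr M_t+1$. Gaussian concentration gives $q_\alpha(k)^{1/2}\le\sqrt k+a_\alpha$. Hence in this case $\mathcal C^*\subseteq\mathcal B$, apart from finitely many points. It remains to bound $\E|\mathcal B|$. Assume that $\mu_d=0$, and write $r=\omega(\mu)$. By symmetry, it suffices to consider $t>0$.

\smallskip\noindent\emph{Step 1: growth of $R_t$.} Let $G$ be the lower set $\{j:\mu_j\le r\}$. Since $\rho(r)\ge1$, Lemma \ref{lem:order}(ii) gives $w(G\cap\{j\succeq d\})\ge r^{-2}$. Put $\beta=r\sqrt\nu$ and
\[
X=\max_H\Bigl\{\sum_{j\in H}w_jZ_j-\beta w(H)\Bigr\},\qquad t_+=r+2\beta+2r^2X,
\]
where $H$ ranges over the upper subsets of $G$. By Lemma \ref{lem:max}, $\E t_+\le4r\sqrt\nu$.

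For $H=\{j\in G:\tth_j>t_+\}$, Lemma \ref{lem:order}(i) gives $\sum_Hw_jZ_j\ge(t_+-r)w(H)$. Hence $(\beta+2r^2X)w(H)\le X$, so $w(H)\le1/(2r^2)$. The domains $j\succeq d$ with $\tth_j\le t_+$ thus have total weight at least $1/(2r^2)$. It follows that $\tth_d\le t_+$, and that $R_t\ge(t-t_+)/(\sqrt2\,r)$ for $t\ge t_+$.

The symmetric argument gives $\tth_d\ge-t_-$, where $t_->0$ and $\E t_-\le4r\sqrt\nu$. Put $t_0=2(t_++t_-)$. For $t\ge t_0$,
\begin{equation}\label{eq:growth}
R_t\ge\frac t{3r},\qquad0<t-\tth_d\le5rR_t .
\end{equation}

\smallskip\noindent\emph{Step 2: large degrees of freedom.} Fix $t$ and apply Lemma \ref{lem:change} to $f=-x_t/8$. The eigenvalues of $M_t$ lie in $[0,1]$, so
\[
\E\Bigl[(9/8)^{\tr M_t}\exp\{-\langle Z,x_t\rangle/8-R_t^2/128\}\Bigr]\le1 .
\]
If $\tr M_t\ge R_t^2/4$ and $\langle Z,x_t\rangle\le R_t^2/16$, the variable in brackets is at least $\exp(R_t^2/100)$. Let $\mathcal E_1$ be the set of $t\ge t_0$ at which these two inequalities hold. By \eqref{eq:growth} and Markov's inequality,
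\[
\E|\mathcal E_1|\le\int_0^\infty e^{-t^2/(900r^2)}\,dt\le27r .
\]

\smallskip\noindent\emph{Step 3: large noise.} Define
\[
\Xi=\max_L\frac{-\sum_{j\in L}w_jZ_j}{r^{-1}+r^{1/2}w(L)^{3/4}}\ge0,
\]
where $L$ ranges over the lower subsets of $\{j\succeq d\}$. Optimizing $\beta$ in Lemma \ref{lem:max} shows that the maximum of the numerator over $w(L)\le V$ has mean at most $\sqrt{2\nu V}$. Split the range of $w(L)$ at the points $16^kr^{-2}$, $k\ge0$. This gives
\[
\E\Xi\le\sqrt{2\nu}\,\Bigl(1+\sum_{k\ge1}4^k/8^{k-1}\Bigr)=9\sqrt{2\nu}.
\]

Let $L_v=\{j\succeq d:\tth_j<v\}$, and let $\dot R_t$ be the derivative of $R_t$ in $t$. For $t>\tth_d$,
\[
\langle Z,x_t\rangle=-\int_{\tth_d}^t\sum_{j\in L_v}w_jZ_j\,dv,\qquad R_t\dot R_t=\int_{\tth_d}^tw(L_v)\,dv .
\]
By convexity and \eqref{eq:growth}, $5r\dot R_t\ge1$ for $t\ge t_0$. For these $t$, H\"older's inequality and \eqref{eq:growth} give
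\[
\langle Z,x_t\rangle\le\Xi\Bigl\{\frac{t-\tth_d}r+r^{1/2}(t-\tth_d)^{1/4}(R_t\dot R_t)^{3/4}\Bigr\}\le6\,\Xi R_t\,(5r\dot R_t)^{3/4}.
\]
Let $\mathcal E_2$ be the set of $t\ge t_0$ with $R_t\ge96\Xi$ and $\langle Z,x_t\rangle>R_t^2/16$. It is empty if $\Xi=0$. Otherwise, $1\le5r(96\Xi/R_t)^{4/3}\dot R_t$ on $\mathcal E_2$, and so
\[
|\mathcal E_2|\le5r\int_{96\Xi}^\infty(96\Xi/v)^{4/3}\,dv=1440\,r\,\Xi .
\]

\smallskip\noindent\emph{Step 4: conclusion.} Let $t\in\mathcal B$ with $t\ge t_0$. If $R_t\ge\max(2a,96\Xi)$, then $\tr M_t\ge R_t^2/4$, and so $t\in\mathcal E_1\cup\mathcal E_2$. Otherwise, \eqref{eq:growth} gives $t\le3r(2a+96\Xi)$. Hence
\[
\E|\mathcal B\cap(0,\infty)|\le\E t_0+3r(2a+96\,\E\Xi)+27r+1440\,r\,\E\Xi ,
\]
which is at most an absolute constant times $(a_\alpha+\sqrt\nu)\,r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $L=\lceil\log_2\nu\rceil+3$, $b=\sqrt{L/(4e)}$ and $\varepsilon=b/(L^2+1)<0.04$. Let $y_0,\dots,y_L$ be the extremal points of the Chebyshev polynomial $T_L$, mapped affinely from $[-1,1]$ to $[\varepsilon,b]$. Lagrange interpolation gives numbers $a_i$ such that $f(0)=\sum_ia_if(y_i)$ for all polynomials $f$ of degree at most $L$. They sum to one and alternate in sign, so
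\[
\sum_i|a_i|=T_L(1+2/L^2)\le\cosh2<4 .
\]
The measures $\sum_ia_i^+\delta_{y_i}$ and $\delta_0+\sum_ia_i^-\delta_{y_i}$ have the same total mass, which is at most $5/2$. Normalize them to probability measures $\xi_0$ and $\xi_1$. These have the same first $L$ moments, $\xi_0$ is supported in $[\varepsilon,b]$, and $\xi_1(\{0\})\ge2/5$.

Expand the densities of $\xi_0*\mathcal N(0,1)$ and $\xi_1*\mathcal N(0,1)$ in Hermite polynomials. By the Cauchy--Schwarz inequality, their total variation distance is at most
\[
\frac12\Bigl(\sum_{k>L}\frac{b^{2k}}{k!}\Bigr)^{1/2}\le\frac12\Bigl(\sum_{k>L}4^{-k}\Bigr)^{1/2}\le\frac1{16\nu}.
\]

Give all domains below $d$ the mean zero. Under the first prior, $\mu_d=0$ and the means above $d$ are independent draws from $\xi_1$. Under the second prior, $\mu_d=t\in[0,\varepsilon]$ and those means are independent draws from $\xi_0$. Both priors are supported in $\Omega$. The total variation distance between the two laws of $Y$ is at most $1/16+\varepsilon/2<0.1$.

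Under the second prior, $C$ contains $t$ with probability at least $1/2$. So it contains $t$ with probability at least $0.4$ under the first. Integrating over $t$ gives $\E|C|\ge0.4\,\varepsilon$ under the first prior.

Under that prior, let $B$ be the binomial number of zero means above $d$. Then
\[
\omega(\mu)\le(1+\nu)^{-1/2}+(1+B)^{-1/2},\qquad\E(1+B)^{-1}\le\frac5{2\nu},
\]
so $\E\,\omega(\mu)\le3/\sqrt\nu$. Hence some $\mu$ in the support satisfies $\E_\mu|C|\ge(0.4/3)\,\varepsilon\sqrt\nu\,\omega(\mu)$. Since $\varepsilon$ is of order $(\log\nu)^{-3/2}$, the proof is complete.
\end{proof}

\end{document}
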